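\documentclass[twocolumn,amsmath,nofootinbib]{revtex4}
\usepackage{amssymb}
\usepackage{hyperref}
\def\M{\mathbf{M}}
\def\G{\mathbf{G}}
\def\U{\mathbf{U}}
\def\N{\mathbf{N}}
\def\D{\mathbf{D}}
\def\m{\boldsymbol{\mu}}
\def\one{\mathbf{1}}
\def\done{\hfill$\square$}
\parskip=\medskipamount

\begin{document}

\title{Criticality in Formal Languages from a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lin and Tegmark that two-symbol mutual information cannot fall off as a power of distance in a probabilistic regular grammar, but can in a context-free one. For the first claim, a single splitting of the transition matrix handles all finite hidden Markov models at once, whether degenerate, reducible or periodic. For the second, we replace the usual tree model by a grammar with eight rules that operates a stack of cards. The correlation between two letters is then a return probability of a random walk, and one reflection gives the mutual information exactly, at every position and every distance $d$. It is asymptotic to $8/(\pi d^3)$.
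\end{abstract}
\maketitle

\section{Introduction}

Correlations that fall off as a power of distance are the signature of a critical point in statistical physics, and they also turn up in DNA \cite{peng} and in written text \cite{ebeling}. How complicated must a source of symbols be to produce them? Lin and Tegmark \cite{LT} answered in terms of the Chomsky hierarchy: regular grammars are not enough, but context-free grammars are. Their result consists of three theorems, whose numbering we keep. Theorems 1 and 2 give exponential decay of mutual information for Markov and hidden Markov models. Theorem 3 says that some probabilistic context-free grammar (PCFG) gives a power law. Both halves have precursors in work of Li \cite{li87,li91}.

The proof of the first half in \cite{LT} diagonalizes the transition matrix, expands a logarithm, and then takes up degenerate, reducible, periodic and hidden chains in turn. A recent treatment by Szpankowski and Vaccaro \cite{SV} covers irreducible aperiodic chains, with a matching lower bound when the second eigenvalue is real, simple and alone in its modulus. Our argument is also spectral, but it needs no such cases or assumptions, because it uses only the norm of the decaying part of the matrix.

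For the second half, Lin and Tegmark run a Markov process down a regular tree. Later work keeps this picture \cite{NH,KR}, and the most economical version we know is the Ising tree in \cite{KR}. The picture is quick to describe, but it leaves two jobs to do. First, the information shared by two leaves depends on their positions as well as their distance, so one must single out a position or average over positions. Second, the tree is stopped at a depth chosen from outside. A finite grammar can do this by counting levels, but then its sentences have bounded length and there is no large-distance limit. The passage to a single grammar that stops by its own rules is only argued informally in \cite{LT}.

Both jobs disappear if we use a stack instead of a tree. We will exhibit one finite grammar whose mutual information is independent of position and is given by a binomial coefficient. The closest relative of this construction is the colored Motzkin spin chain of Movassagh and Shor \cite{MS}, in which Menon, Gu and Movassagh found spin correlations decaying as $d^{-3/2}$ \cite{MGM}. Gopalakrishnan has generated Motzkin states with push-down automata \cite{gopal}. The exponent $3/2$ is therefore not new. What we add is a grammar for which the whole calculation is exact and takes a few lines.

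Section~\ref{MarkovSec} derives Theorems 1 and 2 from two elementary lemmas, which are proved in Appendices~\ref{InfoApp} and~\ref{SplitApp}. Section~\ref{StackSec} proves Theorem 3 without either lemma, and Section~\ref{DiscSec} discusses the result. Appendix~\ref{ExtraApp} contains two supplements that the proofs do not use.

\section{Finitely many states imply exponential decay}
\label{MarkovSec}

Let $X_1,X_2,\dots$ be random letters from a finite alphabet. Fix a position $t$ and a distance $d\ge1$. Write $P$ for the joint distribution of $(X_{t+d},X_t)$, viewed as a matrix, and $Q$ for the product of its marginals. The mutual information is
\begin{equation}\label{Idef}
\begin{split}
I(d)&=\sum_{a,b}P_{ab}\ln\frac{P_{ab}}{Q_{ab}}\\
&=H(X_t)+H(X_{t+d})-H(X_t,X_{t+d}),
\end{split}
\end{equation}
where $H$ is the Shannon entropy. We use $\|\cdot\|$ for the Frobenius norm, and $f\asymp g$ means that each of $f,g$ is at most a constant times the other.

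A Markov chain $Y_t$ on finitely many states has a transition matrix $M_{ji}=\Pr(Y_{t+1}=j\,|\,Y_t=i)$, with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\cdots$ listed with multiplicity. (Put $\lambda_2=0$ if there is only one state.) The chain is irreducible and aperiodic precisely when some power of $\M$ has only positive entries. In a hidden Markov model (HMM), each state independently emits a letter with probabilities $G_{ai}=\Pr(X_t=a\,|\,Y_t=i)$. An ordinary Markov chain is the case where $\G$ is the identity, and a chain of higher order is an HMM whose states are blocks of letters.

{\bf Theorem 1}: Let $X_t$ be a finite Markov chain.

(a) If it is irreducible, aperiodic and stationary, then $I(d)^{1/d}\to|\lambda_2|^2<1$.

(b) For every $\M$ and every initial distribution, $I(d)$ converges exponentially fast to a constant. The constant is zero if $\M$ is irreducible and aperiodic.

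{\bf Theorem 2}: Let $X_t$ be the output of a finite HMM.

(a) If the hidden chain is irreducible, aperiodic and stationary, then $\limsup I(d)^{1/d}\le|\lambda_2|^2<1$.\footnote{An inequality is the most that holds for every $\G$, since identical columns give $I=0$. Equality holds for almost every $\G$; see Appendix~\ref{ExtraApp}.}

(b) For every $\M$, $\G$ and initial distribution, there are a periodic function $c$ and a $\gamma>0$ such that
\[
I(d)=c(d)+O(e^{-\gamma d}).
\]
Here $c=0$ if $\M$ is irreducible and aperiodic. In all cases, if $I(d)$ tends to zero then it does so exponentially, so power-law decay is impossible.

We need one fact about information and one about matrices. Both are classical.

{\bf Lemma 1}: (a) If $Q$ has no zero entry, then
\[
\tfrac12\|P-Q\|^2\le I\le\|P-Q\|^2/\min_{a,b}Q_{ab}.
\]
(b) The mutual informations of any two joint distributions $P,P'$ differ by at most $C\|P-P'\|^{1/2}$, where $C$ depends only on the size of the alphabet.

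{\bf Lemma 2}: Every transition matrix can be split so that
\[
\M^d=\U^d+\N^d\qquad(d\ge1),
\]
where $\U^d$ is periodic in $d$ and $\|\N^d\|^{1/d}\to r<1$. If $\M$ is irreducible and aperiodic, then $r=|\lambda_2|$ and $\U^d=\m\one^T$. Here $\one$ is the vector of ones and $\m$ is the unique stationary distribution, whose entries are positive.

{\it Proof of Theorems 1 and 2.} Let $\mathbf p$ be the distribution of $Y_t$ and let $\D={\rm diag}(\mathbf p)$. Then $P=\G\M^d\D\G^T$, so
\begin{equation}\label{split}
P=\G\U^d\D\G^T+\G\N^d\D\G^T .
\end{equation}
The first term has some period $m$ in $d$, and the second is exponentially small. The first term is a probability distribution, being the limit of $P$ along the distances $d,d+m,d+2m,\dots$. Let $c(d)$ be its mutual information. Lemma 1(b) gives $I(d)=c(d)+O(e^{-\gamma d})$. For an ordinary Markov chain, $I(d+1)\le I(d)$ by the data processing inequality \cite{CT}, so the periodic function $c$ is constant. If $\M$ is irreducible and aperiodic, the first term is the product distribution $(\G\m)(\G\mathbf p)^T$, so $c=0$. This proves part (b) of both theorems.

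If moreover $\mathbf p=\m$, the first term is exactly $Q$. After discarding letters that are never emitted, Lemma 1(a) gives
\begin{equation}\label{twosided}
I(d)\asymp\|\G\N^d\D\G^T\|^2 .
\end{equation}
The right side is $O(\|\N^d\|^2)$, which proves Theorem 2(a). When $\G$ is the identity it is $\asymp\|\N^d\|^2$, because $\D$ is invertible. This proves Theorem 1(a).\done

Now consider grammars. A PCFG has finitely many rules, each of which replaces a nonterminal symbol by a string, with a given probability. Rewriting a start symbol until only terminal letters remain gives a {\it sentence}. We assume that the sentence is finite with probability one and nonempty with positive probability. The {\it text} $X_1X_2\cdots$ of the grammar consists of independent sentences written one after another.

The grammar is {\it regular} if every rule has the form $A\to wB$ or $A\to w$, with $w$ a string of terminals. In that case, let $Y_t$ record the rule that prints $X_t$ and the place of that letter in $w$. Then $Y_t$ is a finite Markov chain and $X_t$ is a function of it, so Theorem 2(b) applies.

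{\bf Corollary}: In the text of a probabilistic regular grammar, the mutual information never decays as a power law.

The same holds for a sliding window, that is, when $P$ is averaged over $t$. Indeed $P$ is linear in $\mathbf p$, so averaging only replaces $\mathbf p$ by another distribution.

\section{A power law from a stack}
\label{StackSec}

\subsection{The grammar}

Take terminals $a,b$, start symbol $S$, and the following rules, with the probabilities of the alternatives on the right:
\begin{equation}\label{grammar}
\begin{aligned}
S&\to A\mid B &\quad&(\tfrac12,\tfrac12),\\
A&\to a\mid aA\mid aSA &&(\tfrac14,\tfrac12,\tfrac14),\\
B&\to b\mid bB\mid bSB &&(\tfrac14,\tfrac12,\tfrac14).
\end{aligned}
\end{equation}
Always rewrite the leftmost nonterminal. Think of the pending $A$'s and $B$'s as a stack of cards labeled $a$ and $b$, with the leftmost on top. The symbol $S$ calls for a new card, labeled by a fair coin.

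At step $t$ the grammar prints the label $X_t$ of the top card and then makes a move $\xi_t$. It removes the card ($\xi_t=-1$), leaves it ($\xi_t=0$), or covers it with a new one ($\xi_t=1$), with probabilities $\frac14,\frac12,\frac14$. A sentence ends when the stack is empty, and the next begins with a new card. Because the probabilities are the same for $A$ and $B$, the moves are independent of one another and of the labels.

\subsection{The exact mutual information}

Condition on all the moves. They determine which card is read at each step. Two readings of one card agree, while readings of different cards are independent fair coins.\footnote{This is the device that turns spin correlations into connection probabilities in the random-cluster model \cite{FK}.} Hence, if $\rho_d$ is the probability that steps $t$ and $t+d$ read the same card,
\[
P_{aa}=P_{bb}=\frac{1+\rho_d}4,\qquad P_{ab}=P_{ba}=\frac{1-\rho_d}4 .
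\]
By equation~(\ref{Idef}), $I(d)=F(\rho_d)$, where
\begin{equation}\label{F}
\begin{split}
F(\rho)&=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)\\
&=\rho^2/2+O(\rho^4).
\end{split}
\end{equation}

To find $\rho_d$, follow the card read at step $t$. The random walk $W_j=\xi_t+\dots+\xi_{t+j-1}$ counts the cards above it until the walk first hits $-1$, when the card is removed for good. So the card is read at step $t+d$ exactly when $W_1,\dots,W_d\ge0$ and $W_d=0$.

We now use the reflection principle \cite{feller}. Let $k\ge0$. Reversing the signs of all moves up to the first visit to $-1$ matches the paths that hit $-1$ and end at $k$ with the paths that end at $k+2$, and preserves their probabilities. Therefore
\begin{multline}\label{reflect}
\Pr(W_1,\dots,W_d\ge0,\ W_d=k)\\
=\Pr(W_d=k)-\Pr(W_d=k+2).
\end{multline}
Each $\xi_j+1$ is distributed as the number of heads in two fair tosses, so $\Pr(W_d=k)=4^{-d}\binom{2d}{d+k}$. Setting $k=0$ and using Stirling's formula gives
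\begin{equation}\label{rho}
\rho_d=\frac{4d+2}{(d+1)(d+2)}\binom{2d}{d}4^{-d}\sim\frac{4}{\sqrt\pi\,d^{3/2}} .
\end{equation}

The same identity shows that sentences end. The first sentence has length $L>d$ exactly when its first card survives $d$ moves. Summing equation~(\ref{reflect}) over $k\ge0$ gives
\begin{equation}\label{tail}
s_d\equiv\Pr(L>d)=\binom{2d+1}{d}4^{-d}\sim\frac2{\sqrt{\pi d}}\to0 .
\end{equation}
We have proved the following.

{\bf Theorem 3}: There is a PCFG whose mutual information decays as a power law. Specifically, the sentences of the grammar (\ref{grammar}) are finite with probability one, and at every position $t$ of its text,
\[
I(d)=F(\rho_d)\sim\frac{8}{\pi d^{3}} .
\]

Since $P$ does not depend on $t$, a sliding window gives exactly the same answer.

\subsection{Pairs inside a single sentence}

The power law is not an effect of joining sentences together. Take one sentence and condition on $L\ge t+d$, so that both letters exist. This event depends only on the moves, so the mutual information is still $F$ of the probability of reading the same card twice. If $L\ge t$ and the card read at step $t$ is read again at step $t+d$, then $L\ge t+d$ automatically. These two events involve disjoint sets of moves, so the conditional probability is
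\[
\rho_d\,s_{t-1}/s_{t+d-1}.
\]
By equation~(\ref{tail}), this tends to $\rho_d$ as $t\to\infty$. If we pool all positions $t\le T$, each weighted by the probability that the pair exists, we get $\rho_d\sum_{t\le T}s_{t-1}/\sum_{t\le T}s_{t+d-1}$. This also tends to $\rho_d$ as $T\to\infty$, because $\sum s_t$ diverges. A window that slides only within sentences therefore gives Theorem 3 unchanged.

At a fixed position the conditioning changes the exponent from $3$ to $2$. For $t=1$, for example, $I(d)=F(2/(d+2))\sim2/d^2$. Such conditioning is not suitable for comparing classes of grammars, however. A regular grammar can print two runs of independently chosen fair letters, ending the current run with probability $\frac12$ after each letter. Given $L>d$, letters $1$ and $d+1$ lie in the same run with probability $1/(d+1)$, which again gives a power law. This is why we stated both the Corollary and Theorem 3 for the unconditioned text.

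\section{Discussion}
\label{DiscSec}

A regular grammar remembers one of finitely many states, and the powers of a finite transition matrix consist of a periodic part and an exponentially small part. A context-free grammar can put a symbol aside and return to it later. In our example the correlation is simply the probability of such a return. No eigenvalue, depth cutoff or average over tree distances is needed.

The example is also critical in the physicist's sense. Suppose a card is covered with probability $u>0$ and removed with probability $v>0$. With $z=\sqrt{v/u}$,
\[
\rho_d\le\Pr(W_d=0)\le\langle z^{W_d}\rangle=\big[1-(\sqrt u-\sqrt v)^2\big]^d .
\]
The decay is thus exponential unless $u=v$, the boundary between a stack that tends to empty and one that tends to grow. Tree models behave differently: they need no tuning \cite{KR}, and their exponent varies continuously (Appendix~\ref{ExtraApp}). We offer the stack as a proof of the theorem, and do not claim that its exponent describes natural language.

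\appendix

\section{Bounds on mutual information}
\label{InfoApp}

Here we prove Lemma 1. For $0\le x\le1$ and $0<y\le1$, Taylor's formula with integral remainder reads
\[
x\ln\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-s)\,{\rm d}s}{(1-s)y+sx}.
\]
The denominator lies between $(1-s)y$ and $1$, so the integral lies between $1/2$ and $1/y$. Put $x=P_{ab}$ and $y=Q_{ab}$ and sum over $a,b$. The left side sums to $I$, which proves (a).\footnote{The sum $\sum(P_{ab}-Q_{ab})^2/Q_{ab}$ is the rational mutual information $I_R$ of \cite{LT}. The integral tends to $1/(2y)$ as $x\to y$, so near independence $I\sim I_R/2$ (compare \cite{li90}), rather than $I\sim I_R$ as stated in \cite{LT}. No decay rate is affected.}

The derivative of $x\ln x$ satisfies $\int_0^1(1+\ln x)^2\,{\rm d}x=1$. By the Cauchy--Schwarz inequality, $|x\ln x-y\ln y|\le|x-y|^{1/2}$ on $[0,1]$. Applying this to each term of the three entropies in equation~(\ref{Idef}) proves (b).\done

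\section{Splitting the transition matrix}
\label{SplitApp}

Here we prove Lemma 2, by a standard maximum principle. Let $\U$ agree with $\M$ on the generalized eigenspaces with $|\lambda|=1$ and vanish on the others, and let $\N=\M-\U$. Then $\U\N=\N\U=0$, so $\M^d=\U^d+\N^d$.

The entries of $\M^d$ lie in $[0,1]$. Hence no eigenvalue exceeds $1$ in modulus, and the largest modulus $r$ of an eigenvalue of $\N$ is less than $1$. The limit $\|\N^d\|^{1/d}\to r$ is the spectral radius formula, valid for any square matrix \cite{HJ}. Boundedness also makes $\U$ diagonalizable: if $|\lambda|=1$, $\M v=\lambda v+w$ and $\M w=\lambda w$, then $\M^dv=\lambda^dv+d\lambda^{d-1}w$ forces $w=0$.

Let $f$ be a left eigenvector of $\M$ whose eigenvalue has $|\lambda|=1$, scaled so that $f_i=1=\max_j|f_j|$ for some $i$. The equation
\[
\lambda^d=\sum_jf_j\,(\M^d)_{ji}
\]
writes a point of the unit circle as an average of points of the unit disk. Hence $f_j=\lambda^d$ whenever $(\M^d)_{ji}>0$. Every power of $\lambda$ is therefore among the finitely many entries of $f$, so $\lambda$ is a root of unity. It follows that $\U^d$ is periodic.

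If some $\M^d$ has only positive entries, the same observation shows that $f$ is constant, and so $\lambda=1$. Thus $\U$ is a projection of rank one, $r=|\lambda_2|$, and $\M^d\to\U$. The columns of $\U$ are then proportional probability vectors, so $\U=\m\one^T$. Since $\M^d\mathbf p\to\m$ for every distribution $\mathbf p$, the vector $\m$ is the unique stationary distribution. Its entries are positive because $\m=\M^d\m$.\done

\section{Two supplements on decay rates}
\label{ExtraApp}

In this appendix $\M$ is irreducible and aperiodic, $\lambda_2\ne0$, and $\D={\rm diag}(\m)$.

\subsection{Generic emissions}

If there are at least two letters, then equality holds in Theorem 2(a) for Lebesgue-almost every $\G$. (When $\lambda_2=0$ it holds trivially.) To see this, let $g$ be the first row of $\G$, so that $e_d=g\N^d\D g^T$ is an entry of the matrix in equation~(\ref{twosided}). For large $d$ we have $e_d=\sum_\lambda q_\lambda(d)\lambda^d$, where $\lambda$ runs over the distinct nonzero eigenvalues of $\N$ and the $q_\lambda$ are polynomials. Here $q_{\lambda_2}(0)=g\boldsymbol\Pi\D g^T$, with $\boldsymbol\Pi$ the spectral projection of $\lambda_2$.

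Since ${\rm tr}\,\boldsymbol\Pi\ge1$, the matrix $\boldsymbol\Pi\D$ has a nonzero diagonal entry. So $q_{\lambda_2}(0)$ is a nonzero polynomial in $g$ and vanishes only on a null set. Off that set, $\sum e_dz^d$ has a pole at $1/\lambda_2$. Hence $\limsup|e_d|^{1/d}\ge|\lambda_2|$, and the claim follows from equation~(\ref{twosided}).

\subsection{The tree exponent}

The two lemmas also recover the exponent that Lin and Tegmark found for their tree model, by essentially their argument. Give the root of a complete $q$-ary tree the distribution $\m$, and draw each child independently from its parent using $\M$. The first leaf and the leaf $d$ places to its right have their last common ancestor $h=\lfloor\log_qd\rfloor+1$ levels up. Since $\N\m=0$, their joint distribution is
\[
\M^h\D(\M^h)^T=\m\m^T+\N^h\D(\N^h)^T .
\]
For real matrices of fixed size, $\|\mathbf Z\mathbf Z^T\|\asymp\|\mathbf Z\|^2$. Taking $\mathbf Z=\N^h\D^{1/2}$ and applying Lemma 1(a) gives
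\[
I\asymp\|\N^h\|^4=d^{-k+o(1)},\qquad k=4\log_q\frac1{|\lambda_2|},
\]
in any tree deep enough to contain both leaves.

\end{document}
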